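# THE MINIMAX PRICE OF MODULARITY IN PRIVATE INFERENCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Bounding a completed orthogonal score with a scalar map can destroy its orthogonality. We ask whether some other private procedure can avoid this loss. Call a test *modular* if it accesses the evaluation records only through their residual products. For each symmetric unimodal residual density with finite mean, we determine the minimax detection boundary of modular tests up to constants, under both central and local differential privacy. Unrestricted private tests pay only the product of the two nuisance errors, and the Prediction-Bounded Orthogonal Score attains their optimal rate. Modular tests pay the prediction error to first order when null residuals are merely centered. When null residuals are symmetric, their cost is an explicit functional of the residual tail. At a fixed privacy budget and nuisance errors $m^{-\gamma}$ with $1/4<\gamma<1/2$, this cost rules out root-$m$ detection exactly when the residual has infinite variance (central privacy) or unbounded support (local privacy). In these cases there are alternatives that the bounded-multiplier test detects at its nominal level, while every modular test that detects them has size tending to one.

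## 1 INTRODUCTION

A convenient way to privatize an orthogonal test is to compute one residual product per record and pass these numbers to a private testing routine. *The Modularity Trap in Private Inference* (Anonymous, 2027) identifies a danger in this design. Its Theorem 1 states that a locally Lipschitz scalar map preserving all centered nuisance tangents is affine. Its Theorem 3 gives a four-point model where the zero-centered test on a clipped product has size tending to one. The Prediction-Bounded Orthogonal Score (PBOS), which bounds one factor before multiplying, remains valid there.

These results leave modular procedures many options. The clipping level may grow with the sample, the bias may be estimated from the clipped records, or the test may avoid sums altogether. In the four-point model, a larger clip already removes the effect. The results therefore do not decide whether modularity has an unavoidable statistical cost.

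We determine that cost. Theorem 2 gives matching finite-sample upper and lower bounds over **all** private modular tests, separately for each residual density and without logarithmic gaps. It also shows that PBOS is rate optimal among all private tests. Corollary 3 extends the size-one failure from one test to every modular test, and identifies the regimes in which a modular test does escape. As a first step, Theorem 1 classifies the orthogonality-preserving scalar maps using only residual products and no continuity assumption.

The lower bounds come from a scale invariance. Multiplication by a binary label residual mixes two dilations of the other residual, and an odd density perturbation proportional to $\operatorname{sign}(x)/x^2$ cancels in this mixture. A null law can use the cancellation to imitate a signal of size $\theta$ throughout the bulk of the product distribution. The remaining discrepancy lies at distance of order $B$ or beyond and has mass of order $\theta/B$, which a private test cannot resolve when $B$ is large.

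## 2 RELATED WORK

The closest work is Anonymous (2027), to which PBOS and its product-remainder bound are due. Residual products come from double machine learning and the generalized covariance measure (Chernozhukov et al., 2018; Shah & Peters, 2020). Kalemaj et al. (2024) privatize the latter by perturbing the products of bounded variables. Kormos & van der Vaart (2026) study rate-double-robust inference under local privacy. Hung (2026) obtains private separation rates for regression testing, with tests that bound the response before multiplying. To our knowledge, no earlier work bounds the performance of all tests based on completed residual products.

Canonne et al. (2019) characterize private testing of two simple hypotheses, instance by instance. Our null is composite, and the main task is to find its least favorable members after the factors have been multiplied. Private mean estimation under moment conditions has known rates (Duchi et al., 2013; Kamath et al., 2020), and these reappear in one column of Table 1. The dependence on the nuisance errors is specific to the present problem.

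We borrow several standard devices. The product term in the unrestricted lower bound uses the random-sign mixtures of structure-agnostic theory (Balakrishnan et al., 2023). Pairing opposite quantiles is the idea behind Doksum's (1975) symmetry function, and correcting a mean with remote mass goes back to Bahadur & Savage (1956). The central-privacy coupling bound is of the kind used by Acharya et al. (2018). Our logarithmic test statistic follows Catoni (2012) and Waudby-Smith & Ramdas (2024).

## 3 PROBLEM FORMULATION

We observe $m$ iid records $(Y,Z,N)$ with $Y\in\{0,1\}$, $Z\in\mathbb R$, and context $N$, coded as a point of $(0,1)$. Fix $\eta,\alpha\in(0,1/2)$ and $\kappa\in(0,1)$. Constants $c,C$, and those implicit in $\asymp$, depend only on these three numbers.

An *instance* consists of a record law and frozen fitted functions $p(N)\in[\eta,1-\eta]$ and $\widehat g(N)$. Write $q(N)=\mathbb E[Y\mid N]$. We require a center $g(N)$ such that $A=Z-g(N)$ is integrable and
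$$|p-q|\le t,\qquad |\widehat g-g|\le s\quad\text{almost surely},\tag{1}$$
where $0\le t\le\eta$ and $0\le s\le\kappa^3/6$. With $a=Z-\widehat g(N)$ and $d(x)=\max\{-1,\min(x,1)\}$, the completed score and PBOS are
$$\psi=(Y-p)a,\qquad \psi_{\rm PB}=(Y-p)d(a).$$

**Null hypotheses.** Both null classes require $Y\perp Z\mid N$.

- $\mathcal H_{\rm cen}$ also requires $\mathbb E[A\mid N]=\mathbb E[d(A)\mid N]=0$.
- $\mathcal H_{\rm sym}\subset\mathcal H_{\rm cen}$ requires $A$ to be symmetric about zero given $N$.

In either class, both scores are centered and orthogonal at the same nuisance values. Neither is favored by the choice of center.

**Alternatives.** Let $f$ be an even density, nonincreasing on $(0,\infty)$, with
$$f(2)\ge\kappa,\qquad \int|x|f(x)\,dx\le1/\kappa.\tag{2}$$
After a change of units, every symmetric unimodal density with finite mean satisfies (2) for some $\kappa$. In the class $\mathcal H_1(\theta)$, the residual $A$ is conditionally symmetric and has marginal density $f$. In addition, a version $r(x,N)$ of $\mathbb E[Y\mid A=x,N]$ satisfies
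$$\theta\,\mathbf 1\{|x|\le1\}\le\frac{r(x,N)-r(0,N)}{x}\le\frac{\theta}{\kappa}\qquad(x\ne0).\tag{3}$$
For $\kappa$ small enough, this includes small logistic tilts in $A$ of any baseline probability in $[\eta,1-\eta]$.

**Private tests.** Let $0<\varepsilon\le1$. In the *central* model, the decision is $(\varepsilon,\delta)$-differentially private under replacement of one evaluation record, for some $0\le\delta\le\varepsilon$. In the *local* model, each input passes once through an $\varepsilon$-private channel, which may depend on earlier outputs. Put
$$\nu=\frac1{m\varepsilon}\ \ \text{(central)},\qquad \nu=\frac1{\varepsilon\sqrt m}\ \ \text{(local)},$$
and assume $\nu\le1$.

A test $\varphi$ is *modular* if its inputs are $\psi_1,\dots,\psi_m$. An unrestricted test receives the full records. Either may know $f,t,s$, the functions $p,\widehat g$, and the law of $N$.

The boundary $\theta_{\rm all}(\mathcal H)$ is the infimum of $\theta>0$ for which some private test has size at most $\alpha$ on $\mathcal H$ and power at least $1-\alpha$ on $\bigcup_{\theta'\ge\theta}\mathcal H_1(\theta')$. Restricting to modular tests defines $\theta_{\rm mod}(\mathcal H)$.

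## 4 COMPLETED SCORES AND PRIVATE INFERENCE

We first settle which scalar maps preserve the orthogonality of a residual product. We then allow arbitrary private tests and read off the consequences at the usual nuisance rates.

### 4.1 SCALAR TRANSFORMATIONS OF A RESIDUAL PRODUCT

The affinity theorem of Anonymous (2027) quantifies over arbitrary pairs of scores and tangents. Residual products at a single label probability already suffice to exclude bounded maps, with one exception.

**Theorem 1 (Orthogonality-preserving maps).** *Fix $p\in(0,1)$ and a locally integrable $b:\mathbb R\to\mathbb R$. For $Y\sim\mathrm{Bernoulli}(p)$ independent of $A$, put*
$$M(\tau,\sigma)=\mathbb E\,b\{(Y-p-\tau)(A-\sigma)\}.$$
*Then $\nabla M(0,0)=0$ for every mean-zero $A$ with a smooth compactly supported density if and only if, almost everywhere,*
$$b(x)=c_0+c_1x+c_2x^2+c_3\operatorname{sign}(x),\qquad (2p-1)c_3=0.$$
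*In particular, if $p\neq1/2$, every bounded such map is constant almost everywhere.*

*Proof sketch.* The two nuisance derivatives give two linear equations for the distributions $b'((1-p)x)$ and $b'(-px)$. Solving them determines $b'$. See Appendix A. □

The exception matters. The four-point example of Anonymous (2027) has a fair label, so the sign of its completed score has mean exactly zero under all small nuisance errors. Our lower bounds therefore use unbalanced labels.

### 4.2 FROM SCALAR MAPS TO ARBITRARY TESTS

Define the truncated second moment and the noise level at scale $B$ by
$$V(B)=\int_{-B}^Bx^2f(x)\,dx,\qquad n(B)=\sqrt{V(B)/m}+\nu B,$$
and set
$$R_{\rm cen}=\inf_{B\ge1}\{n(B)+B^2f(B)\},\qquad R_{\rm sym}=\inf_{B\ge1}\{n(B)+sBf(B)\}.\tag{4}$$

We also fix a reference alternative $P_\theta$ for $0\le\theta\le\eta/2$. Let $N$ be uniform, and let $Z$ have density $f$ independently of $N$. Take $\widehat g=0$. Let $p(N)$ equal $p_1=\eta$ on the first half of $(0,1)$ and $p_2=\eta/2+1/4$ on the second half. Finally, let
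$$P_\theta(Y=1\mid Z,N)=p(N)+\theta d(Z).\tag{5}$$
This instance belongs to $\mathcal H_1(\theta)$, and both of its nuisance fits are exact.

**Theorem 2 (The price of modularity).** *In both privacy models,*
$$\theta_{\rm all}(\mathcal H_{\rm cen})\asymp\theta_{\rm all}(\mathcal H_{\rm sym})\asymp ts+m^{-1/2}+\nu,\tag{6}$$
$$\theta_{\rm mod}(\mathcal H_{\rm cen})\asymp t+R_{\rm cen},\qquad \theta_{\rm mod}(\mathcal H_{\rm sym})\asymp ts+R_{\rm sym}.\tag{7}$$
*The upper bounds hold with $\delta=0$, and (6) is attained by a test on $\psi_{\rm PB}$ that does not use $f$.*

*Moreover, let $(\mathcal H,\rho)$ be $(\mathcal H_{\rm cen},\,t+R_{\rm cen})$ or $(\mathcal H_{\rm sym},\,R_{\rm sym})$. Every private modular test satisfies*
$$\sup_{Q\in\mathcal H}\mathbb E_Q\varphi\ \ge\ \mathbb E_{P_\theta}\varphi-C\theta/\rho\qquad(0<\theta\le\eta/2).\tag{8}$$

*Proof sketch.* Matching the product law of $P_\theta$ by a null law leads to a dilation equation for an odd perturbation of $f$. Its solution is of order at most $\theta/x^2$. Cutting it off at $B$ changes a private test's rejection probability by at most $C\theta/n(B)$. The perturbed density is nonnegative if $\theta\lesssim x^2f(x)$ up to that scale. It is a mixture of symmetric laws with centers in $[-s,s]$ if $\theta\lesssim sxf(x)$. These constraints give (4). A separate construction gives the term $t$. For the upper bounds, we cut off the product at scale $B$ and subtract an observable bound on the resulting bias. Appendices B and C give the complete proof. □

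The modular test for $\mathcal H_{\rm cen}$ has level $\alpha$ whenever $Y\perp Z\mid N$ and $|p-q|\le t$. Its boundary is therefore unchanged if either or both centering conditions are dropped. At the level of rates, a modular test gains nothing from knowing that the null residual is centered.

The PBOS test keeps its level whenever $Y\perp Z\mid N$, $\mathbb E[d(A)\mid N]=0$, and (1) holds in $L^2$. Enlarging the null can only raise the modular boundary, so the separation persists in this larger model, which is the one used by Anonymous (2027).

### 4.3 WHEN THE TRAP IS UNAVOIDABLE

**Corollary 3 (Failure of every modular test).** *Fix $f$ and $\varepsilon$, and let $t=s=m^{-\gamma}$ with $1/4<\gamma<1/2$. Suppose one of the following holds:*

1. *the null is $\mathcal H_{\rm cen}$;*
2. *the null is $\mathcal H_{\rm sym}$, privacy is central, and $f$ has infinite variance;*
3. *the null is $\mathcal H_{\rm sym}$, privacy is local, and $f$ has unbounded support.*

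*Then there is a sequence $\theta_m\to0$ such that the level-$\alpha$ PBOS test has power tending to one at $P_{\theta_m}$, while every sequence of private modular tests with power tending to one at $P_{\theta_m}$ has size tending to one.*

*In all remaining cases, $\theta_{\rm mod}(\mathcal H_{\rm sym})$ is of order $m^{-1/2}$.*

*Proof.* We show that $\sqrt m\,\rho\to\infty$ in the three cases. In case 1, $\rho\ge m^{-\gamma}$.

In cases 2 and 3, $f$ is positive everywhere. Fix $B_0\ge1$. For $1\le B\le B_0$,
$$\sqrt m\,sBf(B)\ge\sqrt m\,sf(B_0)\to\infty.$$
For $B>B_0$, we have $\sqrt m\,n(B)\ge\sqrt{V(B_0)}+\sqrt m\,\nu B_0$. In both cases this can be made arbitrarily large, uniformly in $m$, by increasing $B_0$.

Now take $\theta_m=(\rho/\sqrt m)^{1/2}$. Since $\rho$ is bounded, $\theta_m\to0$. Since $\theta_m/\rho\to0$, (8) gives the claim about size. Since $\sqrt m\,\theta_m\to\infty$ and $ts+\nu=O(m^{-1/2})$, the PBOS power tends to one by Appendix C.2.

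For bounded support, choose a fixed $B$ beyond the support in (4). For finite variance and central privacy, choose $B=\sqrt m$ and use $Bf(B)\le3V(B)/(2B^2)$. Both choices give $R_{\rm sym}=O(m^{-1/2})$. □

## 5 EXAMPLES

Table 1 evaluates (4). Constants in this section may depend on $f$.

**Table 1:** The term added to $m^{-1/2}+\nu$ in each modular rate.

| Residual density | $R_{\rm cen}$ | $R_{\rm sym}$ |
|---|---|---|
| Bounded support | $0$ | $0$ |
| Gaussian | $\nu\sqrt{\log(e/\nu)}$ | $\nu\sqrt{\log(e+s/\nu)}$ |
| Student, $k>2$ degrees of freedom | $\nu^{1-1/k}$ | $s^{\frac1{k+1}}\nu^{\frac k{k+1}}$ |
| Student, $1<k<2$ | $\nu^{1-1/k}$ | $s^{\frac1{k+1}}\nu^{\frac k{k+1}}+s^{\frac{2-k}{2+k}}m^{-\frac k{2+k}}$ |

For Student residuals, $f(B)\asymp B^{-k-1}$ and $V(B)\asymp B^{(2-k)_+}$. Each entry follows by balancing the tail term against the two parts of $n(B)$ separately and taking the smaller of the resulting scales.

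The table also shows how a shrinking central budget restores the trap under finite variance. Take Student residuals with $k>2$, errors $t=s=m^{-\gamma}$ with $\gamma>1/4$, and $\varepsilon=m^{-\beta}$ with $0\le\beta\le1/2$. PBOS detects effects of order $m^{-1/2}$ throughout this range. On $\mathcal H_{\rm sym}$, a modular test can do so if and only if
$$\gamma\ge\tfrac12-k\left(\tfrac12-\beta\right).$$

## 6 DISCUSSION

Theorem 2 separates two losses. The term $t$ on $\mathcal H_{\rm cen}$ comes from multiplication alone: its lower bound does not use privacy, and it exploits the absence of higher-moment bounds on the null. The lower bound $R_{\rm sym}$ needs no such freedom, since in its least favorable nulls $|Z|$ has exactly the same law as under the alternative. There the loss is set jointly by the center error, the tail, and the privacy budget.

The results concern the evaluation stage with frozen fits. Privacy of a disjoint training sample must be supplied separately. The matching modular upper bounds assume the uniform errors (1) and use $f$ to choose $B$, although their level does not depend on that choice. The symmetric lower bound uses residual scales that vary with context. We have not determined the boundary when the residual is known to be independent of context.

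## A PROOF FOR SCALAR TRANSFORMATIONS

Let $u$ be the density of $A$. For $c\neq0$,
$$\mathbb E\,b\{c(A-\sigma)\}=|c|^{-1}\int b(y)u(y/c+\sigma)\,dy$$
is smooth in $(c,\sigma)$. Define the distributions $\beta_1(x)=b'((1-p)x)$ and $\beta_0(x)=b'(-px)$. Then
$$\partial_\sigma M(0,0)=-p(1-p)\langle\beta_1-\beta_0,u\rangle,\qquad \partial_\tau M(0,0)=-\langle x\{p\beta_1+(1-p)\beta_0\},u\rangle.$$
For smooth $b$ this is the chain rule. The general case follows by approximation in $L^1_{\rm loc}$.

The mean-zero densities in $C_c^\infty$ span $\{u\in C_c^\infty:\int xu=0\}$, as one sees by adding and subtracting a large even bump. A distribution that vanishes on this hyperplane is a multiple of $x$. Thus the hypothesis gives
$$\beta_1-\beta_0=k_1x,\qquad x\{p\beta_1+(1-p)\beta_0\}=k_2x.$$
The second equation implies $p\beta_1+(1-p)\beta_0=k_2+k_3\delta_0$, where $\delta_0$ is the Dirac mass. Hence $\beta_1=k_2+k_3\delta_0+(1-p)k_1x$. Integrating shows that $b$ is a quadratic plus a multiple of the sign function.

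For $b=1,x,x^2$, the function $M$ equals $1$, $\tau\sigma$, and $\{p(1-p)+\tau^2\}(\mathbb EA^2+\sigma^2)$, respectively. Each has zero gradient at the origin. For $b=\operatorname{sign}$ and small $\tau$, we have $M=(2p-1)\mathbb E\operatorname{sign}(A-\sigma)$, with gradient $(0,-2(2p-1)u(0))$. This proves both directions of Theorem 1. □

## B PROOFS OF THE LOWER BOUNDS

Monotonicity of $f$ and (2) give, for $x>0$ and $\lambda\ge1$,
$$\begin{gathered}xf(x)\le\tfrac12,\qquad V(1)\ge\tfrac{2\kappa}3,\qquad V(x)\le\min\{x^2,x/\kappa\},\\ V(\lambda x)\le\lambda^3V(x),\qquad V(x)-V(x/\lambda)\le2x^3f(x/\lambda).\end{gathered}\tag{9}$$
Thus $n$ is continuous and increases to infinity, with $n(2B)\le3n(B)$ and $n(B)\le B(m^{-1/2}+\nu)$. Both quantities in (4) are at most $3$.

Every instance in this appendix has the same $p$, $\widehat g=0$, and law of $N$ as $P_\theta$. Knowledge of these objects is therefore of no help in telling the instances apart.

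### B.1 Three preliminary tools

**Lemma B.1 (Resolution of a private test).** *For a private test with $m$ iid inputs drawn from $P$ or from $Q$,*
$$|\mathbb E_P\varphi-\mathbb E_Q\varphi|\le\min\Big\{3\,\mathrm{TV}(P,Q)/\nu,\ \sqrt{m\chi^2(Q\|P)}\Big\}.$$

*Proof.* The second bound follows from Pinsker's inequality and $\mathrm{KL}\le\chi^2$.

In the central model, replacing one input changes the rejection probability by at most $e^\varepsilon-1+\delta\le3\varepsilon$. Under a coordinatewise maximal coupling, the expected number of replacements is $m\,\mathrm{TV}(P,Q)$.

In the local model, Corollary 1 of Duchi et al. (2013) states that the KL divergence between the two transcript laws of a sequentially interactive $\varepsilon$-private protocol is at most $4(e^\varepsilon-1)^2m\,\mathrm{TV}(P,Q)^2$. Apply Pinsker's inequality and $e^\varepsilon-1\le2\varepsilon$. □

Let $F$ be the distribution function of $f$.

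**Lemma B.2 (Quantile pairing).** *Suppose a distribution function $G$ satisfies $|G(x)-F(x)|\le sf(1+|x|)$ for all $x$. For $u\in(0,1)$, let $\Gamma_{G,u}$ put mass $1/2$ at each of $G^{-1}(u)$ and $G^{-1}(1-u)$. Then $\Gamma_{G,u}$ is symmetric about a point of $[-s,s]$, and its average over uniform $u$ has distribution function $G$.*

*Proof.* Since $s\le1$, both $F(x+s)-F(x)$ and $F(x)-F(x-s)$ are at least $sf(1+|x|)$. Hence $F(x-s)\le G(x)\le F(x+s)$, and so $|G^{-1}-F^{-1}|\le s$. Because $F^{-1}(1-u)=-F^{-1}(u)$, the midpoint of the two atoms lies in $[-s,s]$. The last claim is the quantile transform. □

**Lemma B.3 (Adding mean centering).** *Suppose $Y\perp Z\mid N$, $|p-q|\le t$, $\mathbb E|Z|<\infty$, and $\mathbb E[d(Z)\mid N]=0$. Then this law is a total-variation limit of members of $\mathcal H_{\rm cen}$ with $g=0$.*

*Proof.* For $\zeta\in(0,1)$, set $z(N)=-(1-\zeta)\mathbb E[Z\mid N]/\zeta$. With probability $\zeta$, replace $Z$ by $z(N)\pm(|z(N)|+1)$, using an independent fair sign. The conditional mean is now zero. The function $d$ takes the values $\pm1$ at the two new points, so its conditional mean stays zero. Conditional independence and integrability are preserved. Let $\zeta\to0$. □

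Consequently, the size of any test on $\mathcal H_{\rm cen}$ is at least its rejection probability under any law in Lemma B.3.

### B.2 The dilation equation

Write $D_cv(x)=c^{-1}v(x/c)$. For $p\in\{p_1,p_2\}$, define
$$\ell_p=pD_{1-p}f+(1-p)D_pf,\qquad S_p=pD_{1-p}-(1-p)D_p,\qquad U_p=D_{1-p}+D_p.$$
All these operators commute.

Condition on the half of the contexts with fitted probability $p$. Suppose $Z$ has density $f+v$, and its subdensity on $\{Y=1\}$ is $p(f+v)+j$, with $v$ and $j$ odd. Then the subdensity of $-Z$ on $\{Y=0\}$ is $(1-p)(f-v)+j$. Therefore $\psi$ has density
$$\ell_p+S_pv+U_pj.\tag{10}$$
Under $P_\theta$, we have $v=0$ and $j=\theta j_0$, where $j_0(x)=d(x)f(x)$. Since $|U_pj_0|\le\ell_p/\eta$, the density (10) is then at least $\ell_p/2$. A null with $q=p$ has $j=0$, so we seek approximate solutions of $S_pv=U_pj_0$.

**Lemma B.4 (Moving the discrepancy outward).** *For $p\in\{p_1,p_2\}$ and $B\ge1$, there are odd functions $v^{(1)},v^{(2)}$ satisfying*
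$$|v^{(i)}(x)|\le C_1(1+|x|)^{-2}\,\mathbf 1\{|x|\le B\}\tag{11}$$
*such that the errors $e^{(i)}=U_pj_0-S_pv^{(i)}$ obey*
$$\int|e^{(1)}|\le\frac CB,\qquad \int\frac{(e^{(2)})^2}{\ell_p}\le\frac C{V(B)}.$$
*Here $C_1$ depends only on $\eta,\kappa$, and $0/0=0$.*

*Proof.* Put $\lambda=(1-p)/p>1$. Applying $D_{1/p}$ to the errors and to $\ell_p$ leaves both integrals unchanged. It replaces $S_p$, $U_pj_0$, and $\ell_p$ by
$$S=-(1-p)(I-\lambda^{-1}D_\lambda),\qquad k=j_0+D_\lambda j_0,\qquad \ell=pD_\lambda f+(1-p)f.$$
We have $|k|\le1$, $|k|\le\ell/\eta$, and $\int|x|\ell\le\lambda/\kappa$.

*An exact solution.* The uniformly convergent series
$$u(x)=-\frac1{1-p}\sum_{i\ge0}\lambda^{-2i}k(x/\lambda^i)$$
is odd, is bounded by $C$, and solves $Su=k$. Put $y_i=|x|/\lambda^i$. Since $|k|\le f+D_\lambda f$,
$$x^2|u(x)|\le2(1+\lambda)\sum_{i\ge0}y_i^2f(y_i).$$
By monotonicity, $\int_{y_{i+1}}^{y_i}yf(y)\,dy\ge\frac12(1-\lambda^{-2})y_i^2f(y_i)$. The sum is therefore at most $C$ by (2). Thus $|u(x)|\le C_1(1+|x|)^{-2}$ and $|D_\lambda u(x)|\le C/x^2$.

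For an even weight $w$ with $0\le w\le\mathbf 1_{[-B,B]}$, the function $wu$ is odd and satisfies (11). Its error is
$$k(x)-S(wu)(x)=\{1-w(x)\}k(x)-p\{w(x/\lambda)-w(x)\}D_\lambda u(x).\tag{12}$$

*The first bound.* Take $w=\mathbf 1_{[-B,B]}$. Both terms in (12) vanish for $|x|\le B$. The first has $L^1$ norm at most $\lambda/(\eta\kappa B)$ by Markov's inequality. The second has $L^1$ norm at most $C\int_B^\infty x^{-2}dx=C/B$.

*The second bound.* Take $w(x)=\{1-V(|x|)/V(B)\}_+$. By (9),
$$(1-w(x))^2\le1-w(x)\le\frac{|x|}{\kappa V(B)}.$$
Since $k^2/\ell\le\ell/\eta^2$, the first term in (12) contributes at most $C/V(B)$. For the second term, (9) gives
$$0\le w(x/\lambda)-w(x)\le\frac{2|x|^3f(x/\lambda)}{V(B)}\mathbf 1\{|x|\le\lambda B\}.$$
Since $\ell(x)\ge p\lambda^{-1}f(x/\lambda)$, its contribution is at most
$$\frac C{V(B)^2}\int_{|x|\le\lambda B}x^2f(x/\lambda)\,dx=\frac{C\lambda^3}{V(B)}.$$
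Both terms vanish where $\ell=0$. □

The next lemma lets us impose bounded centering without changing the law of the product.

**Lemma B.5 (Moment corrections).** *For $p\in\{p_1,p_2\}$ and $z\in\mathbb R^3$, there is an odd $K$, supported on $[-2,2]$ and bounded by $C\|z\|$, such that*
$$\int d\cdot S_{p_1}K=z_1,\qquad \int d\cdot S_{p_2}K=z_2,\qquad \int d\cdot U_pK=z_3.$$
*Each of $|S_{p_1}K|$, $|S_{p_2}K|$, and $|U_pK|$ is at most $C\|z\|f$.*

*Proof.* We have $\int d\cdot D_cK=\int d(cx)K(x)\,dx$. The three functionals are thus inner products with odd functions whose restrictions to $[0,2]$ are
$$-p_1\{(1-p_1)x-1\}_+,\qquad -p_2\{(1-p_2)x-1\}_+,\qquad d((1-p)x)+px.$$
The first two vanish near zero and have distinct kinks in $(1,2)$. The third equals $x$ near zero. They are linearly independent, so inverting their Gram matrix on $[-2,2]$ gives $K$. Its three images are bounded by $C\|z\|$ and supported on $[-2,2]$, where $f\ge\kappa$. □

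### B.3 Null laws that imitate the alternative

Let $\beta(x)=sxf(x)$ for $\mathcal H=\mathcal H_{\rm sym}$, and $\beta(x)=x^2f(x)$ for $\mathcal H=\mathcal H_{\rm cen}$.

**Proposition B.6 (Imitation up to scale $B$).** *There is $c_0>0$ with the following property. If $B\ge1$, $0<\theta\le\eta/2$, and $\theta\le c_0\beta(y)$ for all $y\in[1,2B]$, then every private modular test satisfies*
$$\sup_{Q\in\mathcal H}\mathbb E_Q\varphi\ge\mathbb E_{P_\theta}\varphi-C\theta/n(B).$$

*Proof.* Choose one of the two constructions in Lemma B.4. Let $v_1,v_2$ be its functions for $p_1,p_2$, with errors $e_1,e_2$. We build a law in which $Y\sim\mathrm{Bernoulli}(p(N))$ is independent of $Z$ given $N$, and $\psi$ has density
$$\frac12\sum_{i=1}^2(\ell_{p_i}+\theta S_{p_i}v_i).\tag{13}$$
For $|x|\le B$, write $y=1+|x|\in[1,2B]$.

*Symmetric null.* If $c_0\le1/C_1$, then (11) gives $\theta|v_i(x)|\le sf(y)\le f(x)$. Hence $f+\theta v_i$ is a density. Its distribution function $G_i$ equals $F$ outside $[-B,B]$. Inside this interval, oddness gives
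$$|G_i(x)-F(x)|=\theta\Big|\int_{|x|}^\infty v_i\Big|\le C_1\theta/y\le sf(y).$$
On half $i$ of the contexts, rescale $N$ to a uniform variable $u$ and draw $Z$ from $\Gamma_{G_i,u}$. Lemma B.2 places this instance in $\mathcal H_{\rm sym}$; integrability holds because $f+\theta v_i\le2f$. Formula (10) gives (13).

*Centered null.* By Lemma B.5, choose $K$ with
$$\int d\cdot S_{p_2}K=-\int d\cdot v_1,\qquad \int d\cdot S_{p_1}K=\int d\cdot v_2.$$
The right sides are bounded by $2C_1$. Given $N$ in the first or second half, let $Z$ have density
$$f+\theta(v_1+S_{p_2}K)\qquad\text{or}\qquad f+\theta(v_2-S_{p_1}K),$$
respectively. These are densities for small $c_0$, because $\theta|v_i(x)|\le C_1c_0f(x)$ and $\theta\le c_0f(1)\le c_0/2$. Under each, $d(Z)$ has mean zero, so Lemma B.3 applies. The corrections contribute $\frac\theta2(S_{p_1}S_{p_2}-S_{p_2}S_{p_1})K=0$ to the product density, which again equals (13).

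*Comparison.* The product density under $P_\theta$ differs from (13) by $\theta(e_1+e_2)/2$, and it is at least $(\ell_{p_1}+\ell_{p_2})/4$. The first construction in Lemma B.4 gives $\mathrm{TV}\le C\theta/B$. By Cauchy–Schwarz, the second gives
$$\chi^2\le\theta^2\sum_i\int e_i^2/\ell_{p_i}\le C\theta^2/V(B).$$
For the better choice, Lemma B.1 bounds the difference in rejection probabilities by
$$C\theta\min\{(\nu B)^{-1},\sqrt{m/V(B)}\}\le2C\theta/n(B).\qquad\square$$

**Proposition B.7 (First-order prediction error).** *If $0<\theta\le ct$, every modular test, private or not, satisfies $\sup_{Q\in\mathcal H_{\rm cen}}\mathbb E_Q\varphi\ge\mathbb E_{P_\theta}\varphi$.*

*Proof.* Work separately on each half of the contexts, with fitted probability $p$. Use Lemma B.5 to choose $K$ with $\int d\cdot U_pK=0$ and $\int d\cdot S_pK=\int d\cdot j_0$. Put
$$v=\theta U_pK,\qquad j=\theta(j_0-S_pK).$$
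Then $|v|+|j|\le C\theta f$ and $\int d\cdot v=\int d\cdot j=0$.

Split the half into two equal parts, indexed by $\sigma=\pm1$. Given $N$ in part $\sigma$, draw $Y\sim\mathrm{Bernoulli}(p+\sigma t)$ and, independently, $Z$ with density $f+v+\sigma j/t$. For small $c$ this is a density, and Lemma B.3 applies.

After averaging over $\sigma$, the density of $Z$ is $f+v$, and its subdensity on $\{Y=1\}$ is $p(f+v)+j$. Commutativity gives $S_pv+U_pj=\theta U_pj_0$. By (10), $\psi$ has exactly the same law as under $P_\theta$. □

### B.4 Unrestricted tests

The instance $P_0$ lies in $\mathcal H_{\rm sym}$. For full records, $\mathrm{TV}(P_\theta,P_0)\le\theta$ and $\chi^2(P_\theta\|P_0)\le2\theta^2/\eta$. By Lemma B.1, every private test satisfies
$$\mathbb E_{P_0}\varphi\ge\mathbb E_{P_\theta}\varphi-\frac{C\theta}{m^{-1/2}+\nu}.\tag{14}$$

For the product term, suppose $0<\theta\le\kappa ts$. Define $P'_\theta\in\mathcal H_1(\theta)$ by replacing $d$ in (5) with $d_1(x)=x\mathbf 1\{|x|\le1\}$. For $\sigma=\pm1$, let $G_\sigma$ have density $f(1+\sigma\theta d_1/t)$. Then
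$$|G_\sigma(x)-F(x)|\le\kappa s\,\mathbf 1\{|x|\le1\}\le sf(1+|x|).$$

Partition $(0,1)$ into $M$ equal cells. Assign to each cell an independent fair sign $\sigma$ and an independent uniform $u$. Given $N$ in that cell, draw $Y\sim\mathrm{Bernoulli}(p(N)+\sigma t)$ and $Z\sim\Gamma_{G_\sigma,u}$ independently. By Lemma B.2, every assignment defines a member of $\mathcal H_{\rm sym}$.

Averaged over $(\sigma,u)$, the density of $Z$ is $f$ and its subdensity on $\{Y=1\}$ is $(p+\theta d_1)f$, as under $P'_\theta$. Whenever the $m$ contexts occupy distinct cells, the mixture sample therefore has the same conditional law as a sample from $P'_\theta$. A collision has probability at most $m^2/M$. Letting $M\to\infty$ shows that every test satisfies
$$\sup_{Q\in\mathcal H_{\rm sym}}\mathbb E_Q\varphi\ge\mathbb E_{P'_\theta}\varphi.\tag{15}$$

Since $1-\alpha>\alpha$ and $\mathcal H_{\rm sym}\subset\mathcal H_{\rm cen}$, (14) and (15) prove the lower bounds in (6). They also apply to modular tests.

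### B.5 Choosing the scale

For either null class, let $R=\inf_{B\ge1}\{n(B)+\beta(B)\}$. We first prove (8) with $R$ in place of $\rho$.

If $R\le2n(2)$, then $R\le4(m^{-1/2}+\nu)$, and (14) suffices.

Otherwise, choose $B>1$ with $n(2B)=R/2$. For $y\in[1,2B]$, the definition of $R$ gives
$$\beta(y)\ge R-n(y)\ge R/2.$$
Also $n(B)\ge n(2B)/3=R/6$. Proposition B.6 proves the claim for $\theta\le c_0R/2$. For larger $\theta$, it is trivial once $C\ge2/c_0$.

In the same way, Proposition B.7 gives (8) on $\mathcal H_{\rm cen}$ with $t$ in place of $\rho$, when $t>0$. Using the larger of $t$ and $R_{\rm cen}$ completes the proof of (8).

Finally, $\rho\le4$, so a small constant multiple $\theta$ of $\rho$ satisfies both $\theta\le\eta/2$ and $C\theta/\rho<1-2\alpha$. No private modular test then has size at most $\alpha$ and power at least $1-\alpha$. Together with (15), this proves the lower bounds in (7). □

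## C PROOFS OF THE UPPER BOUNDS

### C.1 Calibration and signal

**Lemma C.1 (A private test of a bounded mean).** *Let $X$ be a per-record statistic with $|X|\le M$, and fix $\mu_0\ge0$ and $W>0$. In either privacy model there is an $\varepsilon$-private test on $X_1,\dots,X_m$ with the following properties. It rejects with probability at most $\alpha$ whenever $\mathbb EX\le\mu_0$. If $\mathbb EX\ge\mu_0+\Delta$ with $\Delta>0$, and $\mathbb EX^2\le W$, it accepts with probability at most*
$$C\big(\sqrt{W/m}+M\nu\big)^2/\Delta^2.$$

*Proof.* In the local model, add independent Laplace noise of scale $2M/\varepsilon$ to each $X_i$. The average has variance at most $9M^2\nu^2$. Reject when it exceeds $\mu_0+3M\nu/\sqrt\alpha$. Both claims follow from Chebyshev's inequality.

In the central model, put $\zeta=\min\{(2M)^{-1},(mW)^{-1/2}\}$ and $\Lambda=1+4\zeta M/\varepsilon$. Release
$$T=\sum_{i=1}^m\log(1+\zeta X_i)+\mathrm{Lap}(4\zeta M/\varepsilon),$$
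and reject when $T>m\zeta\mu_0+\Lambda\log(2/\alpha)$.

For $|x|\le1/2$, we have $|\log(1+x)|\le2|x|$ and $\log(1+x)\ge x-x^2$. The first inequality bounds the sensitivity by $4\zeta M$, which proves privacy.

Under the null, $\mathbb E\prod_i(1+\zeta X_i)\le e^{m\zeta\mu_0}$. The sum therefore exceeds $m\zeta\mu_0+\log(2/\alpha)$ with probability at most $\alpha/2$. The noise exceeds the remainder of the threshold with probability at most $\alpha/2$.

Under the alternative, $\mathbb ET\ge m\zeta(\mu_0+\Delta)-1$ and $\operatorname{Var}T\le4\Lambda^2$. Chebyshev's inequality bounds the acceptance probability by $C\{\Lambda/(m\zeta\Delta)\}^2$; this bound is trivial unless the ratio is small. Finally, $\Lambda/(m\zeta)\le\sqrt{W/m}+6M\nu$. □

**Lemma C.2 (Signal of an odd multiplier).** *Let $J(x)$, possibly depending on $N$, be bounded, odd, and $1$-Lipschitz in $x$. Suppose $xJ(x)\ge0$ everywhere and $J(x)=x$ on $[-1,1]$. If $\mathbb E[J(A)\mid N]=0$, then $|\mathbb E[(q-p)J(a)]|\le ts$. Under $\mathcal H_1(\theta)$,*
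$$\mathbb E[(Y-p)J(a)]\ge\kappa\theta/3-ts.$$

*Proof.* The first claim follows from $|\mathbb E[J(a)\mid N]|\le s$.

For the second, put $\xi=r(A,N)-r(0,N)$. Then $r(A,N)-q=\xi-\mathbb E[\xi\mid N]$, which has $L^1$ norm at most $2\theta/\kappa^2$ by (2) and (3). Conditional symmetry and (3) give
$$\mathbb E[(Y-q)J(A)]=\mathbb E[\xi J(A)]\ge\theta V(1)\ge2\kappa\theta/3.$$
Replacing $A$ by $a$ costs at most $2s\theta/\kappa^2\le\kappa\theta/3$. Replacing $q$ by $p$ costs at most $ts$. □

### C.2 The PBOS test

Apply Lemma C.2 with $J=d$. The mean of $\psi_{\rm PB}$ is at most $ts$ on $\mathcal H_{\rm cen}$, and at least $\kappa\theta/3-ts$ on $\mathcal H_1(\theta)$.

Lemma C.1 with $M=W=1$ and $\mu_0=ts$ gives a level-$\alpha$ test. For $\theta\ge12ts/\kappa$, its type II error is at most $C(m^{-1/2}+\nu)^2/\theta^2$. This proves the upper bound in (6).

If (1) holds only in $L^2$, the null mean is still at most $ts$ by Cauchy–Schwarz, as in Anonymous (2027).

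### C.3 The modular tests

Fix $B\ge1$, put $L=3B/\eta$, and define
$$b(x)=\operatorname{sign}(x)\min\{|x|,(2L-|x|)_+\},\qquad I=\{x:2B\le|x|\le3L/\eta\}.$$
We use two functions of the completed score:
$$X_{\rm sym}=b(\psi)-s\mathbf 1_I(\psi),\qquad X_{\rm cen}=b(\psi)-L\mathbf 1_I(\psi)-\frac t\eta|\psi|\mathbf 1\{|\psi|\le3L/\eta\}.$$

Because $Y$ is binary and $b$ is odd,
$$b(\psi)=h(a)+(Y-p)J(a),\tag{16}$$
where
$$h(x)=p\,b((1-p)x)-(1-p)\,b(px),\qquad J(x)=b((1-p)x)+b(px).$$
The function $J$ satisfies the conditions of Lemma C.2 and vanishes for $|x|\ge2L/\eta$. The function $h$ is odd, $1$-Lipschitz, and bounded by $L$. It vanishes unless $L<|x|<2L/\eta$.

Since $\eta|a|\le|\psi|\le|a|$, the event $L-1\le|a|\le2L/\eta+1$ implies $\psi\in I$. Thus, pointwise,
$$\begin{gathered}|h(a)|\le L\mathbf 1_I(\psi),\qquad |h(a)-h(A)|\le s\mathbf 1_I(\psi),\\ |J(a)|\le\eta^{-1}|\psi|\mathbf 1\{|\psi|\le3L/\eta\}.\end{gathered}\tag{17}$$

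*Null means.* Conditional independence gives $\mathbb E[(Y-p)J(a)]=\mathbb E[(q-p)J(a)]$. The first and third bounds in (17) then give $\mathbb EX_{\rm cen}\le0$, without any centering assumption. On $\mathcal H_{\rm sym}$, we have $\mathbb Eh(A)=0$. The second bound in (17) and Lemma C.2 give $\mathbb EX_{\rm sym}\le ts$.

*Alternative means.* If $\psi\in I$, then $B\le|A|\le4L/\eta^2$. Under $\mathcal H_1(\theta)$, monotonicity of $f$ therefore gives $P(\psi\in I)\le CBf(B)$. Also $\mathbb E|\psi|\le1+1/\kappa$ and $\mathbb Eh(A)=0$. Combining (16), (17), and Lemma C.2 yields
$$\mathbb EX_{\rm sym}\ge\frac{\kappa\theta}3-ts-CsBf(B),\qquad \mathbb EX_{\rm cen}\ge\frac{\kappa\theta}3-Ct-CB^2f(B).$$

*Range and variance.* Both statistics satisfy $|X|\le C|\psi|\mathbf 1\{|\psi|\le3L/\eta\}$, so $|X|\le CB$. Under the alternative, (9) gives
$$\mathbb EX^2\le C\{1+V(4L/\eta^2)\}\le CV(B).$$

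Apply Lemma C.1 with $M=CB$, $W=CV(B)$, and $\mu_0=ts$ or $\mu_0=0$, respectively. The resulting tests are modular and have level $\alpha$. Their power is at least $1-\alpha$ once
$$\theta\ge C\{ts+n(B)+sBf(B)\}\qquad\text{or}\qquad\theta\ge C\{t+n(B)+B^2f(B)\},$$
respectively. Taking the infimum over $B\ge1$ proves the upper bounds in (7) and completes the proof of Theorem 2. □
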